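# The Exact Range of Order-Optimality of Residual Stopping Rules for the ν-Method

Claude

*Autonomous unpublished manuscript*

We determine how much of the qualification of the ν-method can be reached by stopping rules that observe only the noise level and the residual norms. Uniformly over the operators $K$ for which $KK^*$ has its spectrum in $[0,q]\cup\{1\}$, the largest attainable range of source exponents in $(0,\nu]$ is $0<\mu\le\mu_*$. Here $\mu_*=\nu$ for $q<\frac12$, $\mu_*=\min\{\nu,(2\nu-\frac12)_+\}$ for $\frac12\le q<1$, and $\mu_*=(\nu-\frac12)_+$ for $q=1$. For the backward heat equation on the line we also show that the quantities monitored by the Christoffel function rule of Hanke and Engl cannot steer any spectral filter to optimal order for two different exponents $\mu\ge\nu$. The proofs rest on Gegenbauer's product formula.

## 1. INTRODUCTION

Brakhage's ν-method [4] can solve a linear ill-posed equation with optimal order of accuracy for source exponents $0<\mu\le\nu$. When it is stopped by the discrepancy principle, this is guaranteed only for $\mu\le\nu-\frac12$; see Hanke [6], and Mathé [8] for a general account of this early saturation. Hanke and Engl [7] recovered the missing half unit. Their rule monitors the increments of an auxiliary sequence in place of the residuals, and combines them by means of Christoffel functions.

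This paper asks whether that change of information is necessary, and whether the new information could yield more. The saturation results just quoted concern one particular use of the residual, namely its comparison with the noise level. They leave room for rules that use the whole history of residual norms. For iterated Tikhonov regularization of order ν such a rule does reach the full range. If $R(\alpha)$ is the squared residual norm, then the functional in the order-optimal rule of Gfrerer [5] and Raus [10] is just $R(\alpha)-\alpha R'(\alpha)/(2\nu)$. Since the ν-method closely imitates iterated Tikhonov regularization [7, Theorem 3.1], one might expect the same for it.

The answer (Theorem 2.1) turns out to depend on the *largest* singular values. If $\nu\ge\frac12$ and the spectrum has a gap below $1$, then residual norms suffice for all $0<\mu\le\nu$. This covers every compact operator of norm at most one. It includes the Chebyshev method $\nu=\frac12$, for which the range of the discrepancy principle is empty. Without a uniform gap, no use of the residual norms extends the range of the discrepancy principle. For $\nu<\frac12$ there is a third regime, with the limit $(2\nu-\frac12)_+$.

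The cause is a reflection symmetry that lets one part of the spectrum imitate another. It is reminiscent of Borg's observation [3] that one Sturm–Liouville spectrum does not determine the potential. The same symmetry shows that, for general operators, the rule of [7] already extracts the full range of exponents that its information can support (Corollary 6.4).

The closest lower bounds known to us are those of Blanchard, Hoffmann, and Reiß [2] for sequential stopping of the truncated singular value expansion; see also Stankewitz [11]. We use a two-point argument of the same kind as [2] and obtain a trade-off of the same shape. In those papers the information in the residual is limited by the fluctuations of white noise. Here the noise is deterministic, and the two problems that we compare have exactly the same residual norms.

## 2. PRELIMINARIES

Let $K$ be a bounded operator between Hilbert spaces with $\|K\|\le1$. We seek the minimum norm solution $x$ of $Kx=g$ from data with $\|g^\varepsilon-g\|\le\varepsilon$, under a source condition

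$$x=(K^*K)^\mu f\in\mathscr X_\mu:=\mathscr R((K^*K)^\mu).\tag{2.1}$$

Let $\sigma_h$ denote the spectral measure of a vector $h$ with respect to $KK^*$. Condition (2.1) holds if and only if $\int\lambda^{-2\mu-1}d\sigma_g<\infty$, and this integral is the least possible value of $\|f\|^2$.

We fix $\nu>0$ and abbreviate

$$\kappa=2\nu,\qquad \bar k=k+1 .$$

The letters $c,C$ denote positive constants that depend only on fixed parameters such as $\nu$, $q$, $\tau$ and the source exponents. We write $a\sim b$ for $ca\le b\le Ca$.

The iterates of the ν-method are $x_k^\varepsilon=u_k(K^*K)K^*g^\varepsilon$, where

$$1-\lambda u_k(\lambda)=p_k(\lambda)=\frac{P_k^{(\kappa-1/2,-1/2)}(1-2\lambda)}{P_k^{(\kappa-1/2,-1/2)}(1)} .$$

For exact data we write $x_k$. The following estimates hold on $[0,1]$, by Markov's inequality and [7, Eqs. (3.8) and (3.12)]:

$$|p_k(\lambda)|\le1,\qquad p_k^2(\lambda)\le C(1+\bar k^2\lambda)^{-\kappa},\tag{2.2}$$

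$$c\min\{1,k^2\lambda\}\le1-p_k(\lambda)\le2\min\{1,k^2\lambda\}.\tag{2.3}$$

In particular, $\|x_k-x_k^\varepsilon\|\le2k\varepsilon$. The residual norms $r_k=\|g^\varepsilon-Kx_k^\varepsilon\|$ satisfy

$$r_k^2=\int p_k^2\,d\sigma_{g^\varepsilon}.\tag{2.4}$$

A *residual rule* decides at step $k$ whether to stop and return $x_k^\varepsilon$, as an arbitrary function of $\varepsilon,r_0,\dots,r_k$. If it never stops, its error counts as infinite.

For $0<q\le1$ let $\mathscr K_q$ be the class of operators for which the spectrum of $KK^*$ lies in

$$\Sigma_q=[0,q]\cup\{1\}.$$

Thus $\mathscr K_1$ consists of all operators of norm at most one. Each compact one among them belongs to $\mathscr K_q$ for some $q<1$. The integral operator tested in [7, Sect. 6] belongs to $\mathscr K_{1/16}$.

A rule with stopping index $k$ is *order-optimal for $\mu$ on $\mathscr K_q$* if (2.1) implies

$$\|x-x_k^\varepsilon\|\le C\|f\|^{1/(2\mu+1)}\varepsilon^{2\mu/(2\mu+1)},\tag{2.5}$$

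with $C$ independent of $K\in\mathscr K_q$, $f$, $\varepsilon$ and $g^\varepsilon$. Let $E_\mu(\varepsilon)$ be the supremum of the error of the rule over $K\in\mathscr K_q$, $\|f\|\le1$ and $\|g^\varepsilon-g\|\le\varepsilon$. It is nonincreasing in $\mu$. Finally, put

$$\mu_*=\begin{cases}\nu,&0<q<\frac12,\\[2pt] \min\{\nu,(2\nu-\frac12)_+\},&\frac12\le q<1,\\[2pt] (\nu-\frac12)_+,&q=1.\end{cases}$$

**THEOREM 2.1.** *Let $\nu>0$ and $0<q\le1$.*

(a) *If $\mu_*>0$, there is a residual rule that is order-optimal on $\mathscr K_q$ for every $0<\mu\le\mu_*$.*

(b) *If $\mu_*<\mu\le\nu$, there is $c>0$ such that every residual rule satisfies*

$$E_\mu(\varepsilon)\ge c\,\bigl(1+E_\nu(\varepsilon)/\varepsilon\bigr)^{-2\mu},\qquad\varepsilon>0.\tag{2.6}$$

*Hence a rule that is order-optimal on $\mathscr K_q$ for some $\mu'\in(\mu,\nu]$ has $E_\mu(\varepsilon)\ge c'\varepsilon^{2\mu/(2\mu'+1)}$ for some $c'>0$ and all $\varepsilon\le1$. In particular, no residual rule is order-optimal on $\mathscr K_q$ for two different exponents in $(\mu_*,\nu]$.*

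Part (a) is proved in Section 5 and part (b) in Section 6.

Inequality (2.6) says that above $\mu_*$ a residual rule is no better in the worst case than a rule that ignores the data. Indeed, let $\varepsilon\le1$ and $E_\nu(\varepsilon)<\infty$. The example $K=I$, $g^\varepsilon=0$ shows that $E_\nu(\varepsilon)\ge\varepsilon$. With $n=\lceil E_\nu(\varepsilon)/\varepsilon\rceil$ we therefore have

$$E_\mu(\varepsilon)\ge c\,(n^{-2\mu}+n\varepsilon),\qquad \mu_*<\mu\le\nu .$$

By (2.2) and (2.3), stopping a priori at step $n$ attains all these bounds up to constants.

## 3. THE RESIDUAL HISTORY OF THE ν-METHOD

In view of (2.4), we call the sequence $(\int p_k^2\,d\sigma)_{k\ge0}$ the *history* of a measure $\sigma$ on $[0,1]$. Its first $k+1$ terms determine the integrals of the polynomials in

$$V_k=\operatorname{span}\{p_0^2,\dots,p_k^2\}.$$

To describe this space we introduce the probability measure

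$$d\beta(y)=\frac{\Gamma(2\kappa)}{\Gamma(\kappa)^2}\,y^{\kappa-1}(1-y)^{\kappa-1}dy$$

on $(0,1)$, and the averaging operator

$$AS(\lambda)=\int_0^1S(\lambda y)\,d\beta(y)=\frac{\Gamma(2\kappa)}{\Gamma(\kappa)^2}\,\lambda^{1-2\kappa}\int_0^\lambda S(y)\,y^{\kappa-1}(\lambda-y)^{\kappa-1}dy.\tag{3.1}$$

The operator $A$ multiplies the $j$th monomial by $(\kappa)_j/(2\kappa)_j$. It is therefore a degree-preserving bijection on polynomials. We write $S^*(y)=S(1-y)$.

**LEMMA 3.1.** $V_k=\{AS:\ \deg S\le2k,\ S=S^*\}$.

*Proof.* Let $R_n=C_n^{(\kappa)}/C_n^{(\kappa)}(1)$ be the normalized Gegenbauer polynomial. The quadratic transformation [12, Theorem 4.1] gives $p_j(\sin^2\phi)=R_{2j}(\cos\phi)$. Gegenbauer's product formula [9, Eq. 18.17.5], for two equal angles, states that

$$R_n(\cos\phi)^2=\frac{\int_0^\pi R_n(\cos^2\phi+\sin^2\phi\cos\psi)\sin^{2\kappa-1}\psi\,d\psi}{\int_0^\pi\sin^{2\kappa-1}\psi\,d\psi}.$$

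Substituting $y=(1-\cos\psi)/2$ we find $p_j^2=AS_j$ with $S_j(y)=R_{2j}(1-2y)$. The polynomials $S_0,\dots,S_k$ form a basis of the polynomials $S=S^*$ of degree at most $2k$. ∎

The symmetry in Lemma 3.1 produces many measures with the same history. Define, for $t>0$,

$$w_t(\lambda)=\frac{\kappa\,t\,\lambda^{2\kappa-1}}{(\lambda+t(1-\lambda))^{\kappa+1}},\qquad0<\lambda<1,$$

and, if $\kappa<1$,

$$w_*(\lambda)=\frac{2\sin\pi\kappa}{\pi}\,\frac{\lambda^{2\kappa-1}}{(1-2\lambda)^{\kappa}(1-\lambda)},\qquad0<\lambda<\tfrac12,$$

with $w_*=0$ elsewhere.

**THEOREM 3.2.** *For all $k\ge0$ and $t>0$,*

$$\int_0^1p_k^2\,(w_t+w_{1/t})\,d\lambda=p_k^2(1).\tag{3.2}$$

*If $\nu<\frac12$, then also*

$$\int_0^{1/2}p_k^2\,w_*\,d\lambda=p_k^2(1).\tag{3.3}$$

*Proof.* Let $w=\lambda^{2\kappa-1}\varphi$ be nonnegative and integrable. By (3.1) and Fubini's theorem,

$$\int_0^1(AS)\,w\,d\lambda=\int_0^1S\,h\,d\beta,\qquad h(y)=(1-y)^{1-\kappa}\int_y^1(\lambda-y)^{\kappa-1}\varphi(\lambda)\,d\lambda .$$

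If $S=S^*$ and $h+h^*=2$ almost everywhere, then this integral equals $\int S\,d\beta=AS(1)$. By Lemma 3.1 it suffices to verify $h+h^*=2$ in both cases.

Put $L(\lambda)=\lambda+t(1-\lambda)$. Since

$$\frac d{d\lambda}\Bigl(\frac{\lambda-y}{L(\lambda)}\Bigr)^\kappa=\frac{\kappa\,L(y)(\lambda-y)^{\kappa-1}}{L(\lambda)^{\kappa+1}},$$

the function $h$ belonging to $w_t$ is $h_t(y)=t(1-y)/(y+t(1-y))$. It satisfies $h_t+h_{1/t}^*=1$, which proves (3.2).

For $w_*$ we have $h(y)=0$ when $y>\frac12$. When $y<\frac12$, the substitution $\xi=(\lambda-y)/(1-2\lambda)$ gives

$$\int_y^{1/2}\frac{(\lambda-y)^{\kappa-1}\,d\lambda}{(1-2\lambda)^\kappa(1-\lambda)}=\int_0^\infty\frac{\xi^{\kappa-1}\,d\xi}{1-y+\xi}=\frac{\pi}{\sin\pi\kappa}(1-y)^{\kappa-1}.$$

Thus $h(y)=2$ for $y<\frac12$, and (3.3) follows. ∎

The right-hand sides are the history of the unit mass $\delta_1$. This is the spectral measure of a singular vector for the singular value $1$, which satisfies every source condition. By contrast, data with spectral density $w_*$ can satisfy (2.1) only for $\mu<2\nu-\frac12$.

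## 4. A RESIDUAL STOPPING RULE

In this section $q<1$ and $\mu_*>0$, and we put $s_*=2\mu_*+1$. The rule of [7] uses a polynomial comparable to $(1+\bar k^2\lambda)^{-\kappa-1}$. We first construct another polynomial with this property and then approximate it from $V_k$.

Fix an integer $N\ge2\kappa+3$ and define

$$F_n(\sin^2\phi)=\Bigl(\frac{\sin m\phi}{m\sin\phi}\Bigr)^{2N},\qquad m=\lfloor n/N\rfloor+1 .$$

Then $F_n$ is a polynomial of degree at most $n$. Since $\bar n/N\le m\le\bar n$, we have on $[0,1]$

$$0\le F_n(\lambda)\le\min\{1,C(\bar n^2\lambda)^{-N}\},\qquad F_n(\lambda)\ge(2/\pi)^{2N}\ \text{ if }\bar n^2\lambda\le1.\tag{4.1}$$

We average these polynomials with weights modelled on those in the Christoffel sum of [7]:

$$\tilde\rho_k=\sum_{n=0}^ka_{k,n}F_n,\qquad a_{k,n}=\bar n^{2\kappa+1}\Big/\sum_{j=0}^k\bar j^{\,2\kappa+1}.$$

Splitting the sum at $\bar n=\lambda^{-1/2}$ and using (4.1) with $N>\kappa+1$, we obtain

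$$0\le\tilde\rho_k(\lambda)\le1,\qquad\tilde\rho_k(\lambda)\sim(1+\bar k^2\lambda)^{-\kappa-1},\qquad0\le\lambda\le1.\tag{4.2}$$

Next we replace $F_n$ by a polynomial $G_n\in V_n$. Let $G_0=F_0=1$, and for $n\ge1$ let $Q_n=A^{-1}F_n$. If $\kappa\ge1$ or $q\ge\frac12$, put

$$G_n=A(Q_n+Q_n^*).\tag{4.3}$$

If $\kappa<1$ and $q<\frac12$, put

$$G_n=AU_n-\frac{AU_n(1)}{AW_n(1)}\,AW_n,\tag{4.4}$$

where

$$U_n=Q_nB_n+(Q_nB_n)^*,\qquad B_n(y)=\sum_{j\le n/2}\binom njy^j(1-y)^{n-j},\qquad W_n(y)=(4y(1-y))^n .$$

In both cases $G_n\in V_n$ by Lemma 3.1. Hence there are numbers $c_{k,j}$ with

$$\rho_k:=\sum_{n=0}^ka_{k,n}G_n=\sum_{j=0}^kc_{k,j}\,p_j^2 .$$

They do not depend on $K$ or on the data.

**ALGORITHM 4.1.** Fix $\tau>1$. At step $k=0,1,2,\dots$ form $\zeta_k=\sum_{j=0}^kc_{k,j}r_j^2$. Return $x_k^\varepsilon$ for the first $k$ with

$$\zeta_k\le\tau\varepsilon^2\qquad\text{and}\qquad\bar k^{-2s_*}r_0^2\le\tau\varepsilon^2.\tag{4.5}$$

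The second condition absorbs the error of the approximation, which we now estimate.

**LEMMA 4.2.** *For all $k\ge0$ and $\lambda\in\Sigma_q$,*

$$|\rho_k(\lambda)-\tilde\rho_k(\lambda)|\le C\bar k^{-2s_*}.$$

*Proof.* Let $e_n=\max_{\Sigma_q}|G_n-F_n|$. It suffices to show that

$$\sum_{n=1}^k\bar n^{2\kappa+1}e_n\le C\bar k^{2\kappa+2-2s_*}.\tag{4.6}$$

Consider first (4.3), where $G_n-F_n=AQ_n^*$. The symmetry of $\beta$ gives

$$AQ_n^*(1)=F_n(1)\le C\bar n^{-2N}.$$

For $\lambda\le q$, the number $AQ_n^*(\lambda)$ is an average of values of $Q_n$ on $[\omega,1]$, where $\omega=1-q$. So we have to bound $Q_n$ there.

Let $I^a$ denote the Riemann–Liouville integral of order $a$ based at $0$. Put $H=\lambda^{2\kappa-1}F_n$ and $l=\lfloor\kappa\rfloor+1$. By (3.1), $H$ is $\Gamma(2\kappa)/\Gamma(\kappa)$ times $I^\kappa[y^{\kappa-1}Q_n]$, so that

$$y^{\kappa-1}Q_n(y)=\frac{\Gamma(\kappa)}{\Gamma(2\kappa)}\,\frac{d^l}{dy^l}I^{l-\kappa}H(y).$$

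Take a fixed smooth function $0\le\chi\le1$ that equals $1$ on $[0,\omega/4]$ and vanishes beyond $\omega/2$. For $y\ge\omega$,

$$\frac{d^l}{dy^l}I^{l-\kappa}H(y)=\frac1{\Gamma(-\kappa)}\int_0^{\omega/2}\frac{\chi(\lambda)H(\lambda)}{(y-\lambda)^{\kappa+1}}\,d\lambda+I^{l-\kappa}\bigl[((1-\chi)H)^{(l)}\bigr](y).$$

The first term vanishes if $\kappa$ is an integer. Otherwise it is $O(\bar n^{-4\kappa})$, because $\int_0^1H\,d\lambda\le C\bar n^{-4\kappa}$ by (4.1). By (4.1) and Markov's inequality on $[\omega/4,1]$, the second term is $O(\bar n^{2l-2N})=O(\bar n^{-2\kappa-4})$. Hence

$$e_n\le C\bar n^{-2\kappa-4}\quad(\kappa\in\mathbb N),\qquad e_n\le C(\bar n^{-2\kappa-4}+\bar n^{-4\kappa})\quad(\kappa\notin\mathbb N).$$

If $\kappa\ge1$, then $s_*=\kappa+1$ and the sum in (4.6) is bounded. If $\kappa<1$ and $q\ge\frac12$, then $s_*=2\kappa$ and the sum is $O(\bar k^{2-2\kappa})$. This proves (4.6) in both cases.

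Now consider (4.4), where $s_*=\kappa+1$. Testing on monomials shows that

$$Q_n(y)=\int_0^1\Bigl(F_n(by)+\frac{by}\kappa F_n'(by)\Bigr)\,d\beta'(b),$$

where $\beta'$ is the probability measure proportional to $b^{2\kappa-1}(1-b)^{-\kappa}db$. Markov's inequality therefore gives $|Q_n|\le Cn^2$ on $[0,1]$, and so $|AU_n(1)|\le Cn^2$.

On $[0,q]$, Hoeffding's inequality bounds both $1-B_n$ and $B_n^*$ by $e^{-2n(1/2-q)^2}$. Thus $U_n-Q_n$ is exponentially small on $[0,q]$, and so is $AU_n-F_n$. On the same interval, $0\le AW_n\le(4q(1-q))^n$. Moreover $AW_n(1)\ge cn^{-1/2}$, because $W_n(y)\ge\frac34$ for $|1-2y|\le1/(2\sqrt n)$. It follows that $G_n-F_n$ is exponentially small on $[0,q]$.

Finally, $G_n(1)=0$ and $F_n(1)\le C\bar n^{-2N}$. Hence $e_n\le C\bar n^{-2N}$, and the sum in (4.6) is bounded. ∎

## 5. ORDER-OPTIMALITY OF ALGORITHM 4.1

With Lemma 4.2 in hand, we can follow the scheme of [7, Theorem 5.2].

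**THEOREM 5.1.** *Let $q<1$ and $0<\mu\le\mu_*$. Then Algorithm 4.1 is order-optimal for $\mu$ on $\mathscr K_q$.*

*Proof.* Assume (2.1) and put $s=2\mu+1$, so that $s\le s_*\le\kappa+1$. By (4.2), the seminorms $\psi_j(h)=(\int\tilde\rho_j\,d\sigma_h)^{1/2}$ satisfy

$$\psi_j(h)\le\|h\|,\qquad\psi_j(g)\le C\bar j^{-s}\|f\|.\tag{5.1}$$

By (2.4) and Lemma 4.2,

$$|\zeta_j-\psi_j(g^\varepsilon)^2|\le C\bar j^{-2s_*}r_0^2.\tag{5.2}$$

We first bound the stopping index $k$. If the algorithm does not stop at step $0$, then $\sqrt\tau\,\varepsilon<r_0\le\|f\|+\varepsilon$, and hence $r_0\le C\|f\|$. By (5.1) and (5.2), both $\zeta_j$ and $\bar j^{-2s_*}r_0^2$ are then at most $(\varepsilon+C\bar j^{-s}\|f\|)^2$. So $k$ is finite, and the failure of (4.5) at $j=k-1$ gives

$$(\sqrt\tau-1)\,\varepsilon\le Ck^{-s}\|f\|.$$

In all cases, including $k=0$, we conclude that

$$\|x_k-x_k^\varepsilon\|\le2k\varepsilon\le C\|f\|^{1/s}\varepsilon^{1-1/s}.\tag{5.3}$$

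At the stopping index, (4.5) and (5.2) give $\psi_k(g^\varepsilon)\le C\varepsilon$, and therefore $\psi_k(g)\le C\varepsilon$. By (2.2) and (4.2),

$$p_k^2\le C\tilde\rho_k^{\,\kappa/(\kappa+1)}\le C\tilde\rho_k^{\,1-1/s}.$$

Hölder's inequality now yields

$$\|x-x_k\|^2=\int\frac{p_k^2}{\lambda}\,d\sigma_g\le C\Bigl(\int\tilde\rho_k\,d\sigma_g\Bigr)^{1-1/s}\Bigl(\int\lambda^{-s}d\sigma_g\Bigr)^{1/s}\le C\varepsilon^{2-2/s}\|f\|^{2/s}.$$

Together with (5.3) this is (2.5). ∎

For $q=1$, Theorem 2.1(a) is the known order-optimality of the discrepancy principle for $0<\mu\le\nu-\frac12$ [6]. Part (a) is therefore proved.

For $\nu\ge\frac12$, Algorithm 4.1 does not depend on $q$. One residual rule is thus order-optimal in the full range $0<\mu\le\nu$ for every compact operator of norm at most one, with a constant that depends on the gap $1-q$.

## 6. LOWER BOUNDS

Both lower bounds use a pair of measures. One belongs to a smooth solution, and the other has as much mass near the origin as its source condition permits. We begin with the case without a gap.

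**LEMMA 6.1.** *Let $\kappa\le s\le s'$. For every $0<t\le1$ there are absolutely continuous positive measures $\sigma,\sigma'$ on $(0,1)$ with the same history such that*

$$\int\lambda^{-s}d\sigma\le1,\qquad\int\lambda^{-s'}d\sigma'\le1,\qquad\sigma((0,t])\ge c\,t^s,\tag{6.1}$$

*where $c$ does not depend on $t$.*

*Proof.* Fix a positive integer $M>s'-2\kappa$ and put

$$\ell=\sum_{j=1}^{M+1}a_jw_{t/j},\qquad a_j=(-1)^{j-1}\binom M{j-1}j^{-\kappa}.$$

With $L=\lambda+t(1-\lambda)\sim\lambda+t$, the mean value theorem for finite differences gives

$$\ell(\lambda)=\kappa t\lambda^{2\kappa-1}\sum_{i=0}^M(-1)^i\binom Mi(L+i\lambda)^{-\kappa-1}\sim\frac{t\,\lambda^{2\kappa-1+M}}{(\lambda+t)^{\kappa+1+M}} .$$

In particular $\ell>0$. Splitting the integral at $\lambda=t$ and using $\kappa\le s<2\kappa+M$, we obtain

$$\int_0^t\ell\,d\lambda\ge ct^\kappa,\qquad\int_0^1\lambda^{-s}\ell\,d\lambda\le Ct^{\kappa-s}.\tag{6.2}$$

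We now cancel the history of $\ell$ by a density that is uniformly small near the origin. The functions $1$ and $T^{\kappa+i}+T^{-\kappa-i}$, $0\le i<M$, are linearly independent on $[1,2]$. We can therefore fix $T_0,\dots,T_M\in[1,2]$, independently of $t$, such that the system

$$\sum_{m=0}^Mb_m=-\sum_ja_j,\qquad\sum_{m=0}^Mb_m\bigl(T_m^{\kappa+i}+T_m^{-\kappa-i}\bigr)=-\sum_ja_j(t/j)^{\kappa+i}\quad(0\le i<M)\tag{6.3}$$

has a unique solution. This solution is bounded for $0<t\le1$. Let

$$v=\sum_ja_jw_{j/t}+\sum_mb_m\bigl(w_{T_m}+w_{1/T_m}\bigr).$$

By (3.2) and the first equation in (6.3), the history of $(\ell+v)\,d\lambda$ is zero.

With $\xi=\lambda/(1-\lambda)$, Taylor's formula gives

$$w_T(\lambda)=\frac{\kappa\lambda^{2\kappa-1}}{(1-\lambda)^{\kappa+1}}\Bigl(\sum_{i=0}^{M-1}\binom{-\kappa-1}iT^{-\kappa-i}\xi^i+O(\xi^M)\Bigr),$$

uniformly for $T\ge\frac12$. All indices $T$ occurring in $v$ are at least $\frac12$. The remaining equations in (6.3) therefore give $|v|\le C\lambda^{2\kappa-1+M}$ on $(0,\frac12]$. Also $\int_0^1|v|\,d\lambda\le C$, since $\int_0^1w_T\,d\lambda\le1$ by (3.2) with $k=0$. Hence

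$$\int_0^1\lambda^{-s'}|v|\,d\lambda\le C.\tag{6.4}$$

Write $v=v_+-v_-$ and set

$$d\sigma=\theta\,t^{s-\kappa}(\ell+v_+)\,d\lambda,\qquad d\sigma'=\theta\,t^{s-\kappa}v_-\,d\lambda .$$

These measures have the same history. Since $t^{s-\kappa}\le1$, the bounds (6.2) and (6.4) give (6.1) for a sufficiently small constant $\theta>0$. ∎

In the presence of a gap we use (3.3) instead.

**LEMMA 6.2.** *Let $\kappa<1$ and $2\kappa<s\le s'=\kappa+1$. For every $n\ge1$ there are positive measures $\sigma$ on $(0,\frac12)$ and $\sigma'$ on $\{1\}$ whose histories agree for $k\le n$, and which satisfy (6.1) with $t=1/(4n^2)$ and $c$ independent of $n$.*

*Proof.* Let $\gamma$ be the $J$-point Gauss quadrature measure for the weight $\lambda^{2\kappa-1}$ on $(0,\frac12)$. Its nodes $\lambda_1<\dots<\lambda_J$ are rescaled Jacobi zeros, so $\lambda_i\sim(i/J)^2$ uniformly in $i$ and $J$ [12, Theorems 8.1.2 and 8.9.1]. We take for $J$ a fixed multiple of $n$, so large that $J>n$ and $\lambda_1\le t$. Then $\lambda_1\sim t$.

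With $\lambda_{J+1}=\frac12$, the Markov–Stieltjes inequalities [12, Theorem 3.41.1] read

$$\frac{\lambda_i^{2\kappa}}{2\kappa}\le\gamma([0,\lambda_i])\le\frac{\lambda_{i+1}^{2\kappa}}{2\kappa}.$$

Hence $\gamma((0,t])\ge ct^{2\kappa}$, and $\gamma([0,\lambda])\le C\lambda^{2\kappa}$ for all $\lambda>0$. As $s>2\kappa$, it follows that

$$\int\lambda^{-s}d\gamma=s\int_{\lambda_1}^\infty\lambda^{-s-1}\gamma([0,\lambda])\,d\lambda\le Ct^{2\kappa-s}.$$

Let $c_0=2\sin(\pi\kappa)/\pi$ and $v=w_*-c_0\lambda^{2\kappa-1}$ on $(0,\frac12)$. This function is nonnegative, integrable, and $O(\lambda^{2\kappa})$ at the origin. Since $s<2\kappa+1$, we have $\int\lambda^{-s}v\,d\lambda<\infty$. The measures

$$\sigma=\theta\,t^{s-2\kappa}(c_0\gamma+v\,d\lambda),\qquad\sigma'=\theta\,t^{s-2\kappa}\delta_1$$

therefore satisfy (6.1) for a small constant $\theta>0$. Their histories agree for $k\le n$ by (3.3), because the quadrature is exact up to degree $2J-1\ge2n$. ∎

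*Proof of Theorem 2.1(b).* Put $s=2\mu+1$ and $s'=\kappa+1$. The assumption $\mu_*<\mu\le\nu$ leaves two possibilities. Either $q=1$ and $s>\kappa$, or $\frac12\le q<1$, $\kappa<1$ and $s>2\kappa$. Given $n\ge1$, let $t=1/(4n^2)$. Lemma 6.1 or Lemma 6.2, respectively, provides measures $\sigma,\sigma'$ on $\Sigma_q\setminus\{0\}$ that satisfy (6.1) and whose histories agree for $k\le n$.

We may assume that both have finite support. Indeed, by the Richter–Tchakaloff theorem [1], a positive measure can be replaced by a finitely supported positive measure on the same set without changing the integrals of finitely many given integrable functions.

Let $K$ be multiplication by $\sqrt\lambda$ on

$$L^2(\sigma)\oplus L^2(\sigma')\oplus L^2(\delta_t)\oplus L^2(\delta_1).$$

This is a diagonal matrix of norm one in $\mathscr K_q$. Let $g$, $g'$ and $e/\varepsilon$ be the constant function $1$ in the first, second and third summand, respectively. By (6.1), the solutions belonging to $g$ and $g'$ satisfy (2.1) with $\|f\|\le1$ and with exponents $\mu$ and $\nu$, respectively. The data $g+e$ and $g'+e$ produce the same $r_0,\dots,r_n$.

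Suppose that the rule stops on $g'+e$ at some $k\le n$. Then it stops on $g+e$ at the same $k$. Since $p_k\ge\frac12$ on $[0,t]$ by (2.3),

$$E_\mu(\varepsilon)^2\ge\int_{(0,t]}\frac{p_k^2}\lambda\,d\sigma\ge\frac{\sigma((0,t])}{4t}\ge cn^{-4\mu}.\tag{6.5}$$

Otherwise the rule never stops on $g'+e$, or it stops at some $k>n$. In the latter case the error in the third summand is $\varepsilon(1-p_k(t))/\sqrt t$. By (2.3) we obtain in either case

$$E_\nu(\varepsilon)\ge c_1n\varepsilon,\tag{6.6}$$

with $c_1>0$ depending only on $\nu$.

If $E_\nu(\varepsilon)=\infty$, there is nothing to prove. If it is finite, choose $n=\lfloor E_\nu(\varepsilon)/(c_1\varepsilon)\rfloor+1$. Then (6.6) fails, so (6.5) holds, and this gives (2.6). The remaining assertions follow from $E_\nu\le E_{\mu'}$. ∎

The two problems in this proof share their operator, so the bound also holds for rules that are told $K$. Since $K$ is a matrix, the proof also shows that for $\nu\ge\frac12$ the constants in Theorem 5.1 cannot all stay bounded as $q\to1$.

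Without a gap, much more is true. The obstruction occurs for one classical operator and two fixed solutions, and it is not tied to returning an iterate of the ν-method.

By a *filter method steered by the residual norms* we mean any procedure that selects a bounded real Borel function $u$ from $\varepsilon$ and the entire sequence $(r_k)_{k\ge0}$, and returns $u(K^*K)K^*g^\varepsilon$. This includes going back to an earlier iterate, extrapolating iterates, and choosing the parameter of a method of infinite qualification. Let $\Delta(x,\varepsilon)$ be the supremum of its error over $\|g^\varepsilon-Kx\|\le\varepsilon$. Let $\Delta_\mu(\varepsilon)$ be the supremum of $\Delta(x,\varepsilon)$ over (2.1) with $\|f\|\le1$.

**THEOREM 6.3.** *Let $K$ be the heat operator on $L^2(\mathbb R)$, with Fourier multiplier $e^{-\xi^2}$. Let $0<\mu<\mu'$ and $\mu\ge\nu-\frac12$. Then every filter method steered by the residual norms of the ν-method satisfies*

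$$\Delta_\mu(\varepsilon)\ge c\,\bigl(1+\Delta_{\mu'}(\varepsilon)/\varepsilon\bigr)^{-2\mu},\qquad\varepsilon>0.\tag{6.7}$$

*Moreover, there are $x\in\mathscr X_\mu$ and $x'\in\mathscr X_{\mu'}$, independent of the method, with the following property. If $\Delta(x',\varepsilon)=O(\varepsilon^{2\mu'/(2\mu'+1)})$ as $\varepsilon\to0$, then for some $c'>0$ and all small $\varepsilon$,*

$$\Delta(x,\varepsilon)\ge c'\,\frac{\varepsilon^{2\mu/(2\mu'+1)}}{|\log\varepsilon|}.\tag{6.8}$$

*Proof.* The subspaces of even and odd functions reduce $K$. Every finite absolutely continuous positive measure on $(0,1)$ is the spectral measure of an even function, and also of an odd one.

Let $\sigma,\sigma'$ be two such measures with the same history, belonging to even functions $g=Kx$ and $g'=Kx'$. Suppose that $m=\sigma((0,t])>0$. Choose an odd function $e$ whose spectral measure is $\varepsilon^2/m$ times the restriction of $\sigma$ to $(0,t]$. Then $\|e\|=\varepsilon$, and $g+e$ and $g'+e$ have the same residual norms at every step. The method selects the same $u$ for both.

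Put $p=1-\lambda u$. The even part of the first error and the odd part of the second give

$$\Delta(x,\varepsilon)^2\ge\frac1t\int_0^tp^2\,d\sigma,\qquad\Delta(x',\varepsilon)^2\ge\frac{\varepsilon^2}{mt}\int_0^t(1-p)^2\,d\sigma .$$

Since $p^2+(1-p)^2\ge\frac12$, one of the two integrals is at least $m/4$. Thus

$$\Delta(x,\varepsilon)\ge\tfrac12\sqrt{m/t}\qquad\text{or}\qquad\Delta(x',\varepsilon)\ge\frac{\varepsilon}{2\sqrt t}.\tag{6.9}$$

To prove (6.7) we may assume $\Delta_{\mu'}(\varepsilon)<\infty$. Take the measures of Lemma 6.1 with $s=2\mu+1$, $s'=2\mu'+1$ and $t=(1+2\Delta_{\mu'}(\varepsilon)/\varepsilon)^{-2}$. The second alternative in (6.9) is then impossible, and the first gives $\Delta_\mu(\varepsilon)\ge ct^\mu$.

For (6.8), let $\sigma_j,\sigma_j'$ be the measures of Lemma 6.1 for $t=4^{-j}$, and put

$$\sigma=\sum_{j\ge1}j^{-2}\sigma_j,\qquad\sigma'=\sum_{j\ge1}j^{-2}\sigma_j' .$$

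These have the same history, and they define solutions $x\in\mathscr X_\mu$ and $x'\in\mathscr X_{\mu'}$. Suppose that $\Delta(x',\varepsilon)\le C'\varepsilon^{2\mu'/(2\mu'+1)}$, and let $j$ be the least positive integer with $2^{j-1}>C'\varepsilon^{-1/(2\mu'+1)}$. For $t=4^{-j}$ the second alternative in (6.9) fails, and $m\ge cj^{-2}t^s$. Hence $\Delta(x,\varepsilon)\ge cj^{-1}4^{-j\mu}$, which is (6.8). ∎

We finally return to the Christoffel function rule [7, Algorithm 4.2]. It compares certain numbers $\eta_k$ with $\tau\varepsilon^2$ and is order-optimal for $0<\mu\le\nu$. The ν-method itself saturates at $\mu=\nu$, so one might hope to get further by using the $\eta_k$ to steer a better approximation. In general this is impossible.

**COROLLARY 6.4.** *Let $K$ be the heat operator of Theorem 6.3, and let $\nu\le\mu<\mu'$. The conclusions of Theorem 6.3 hold for every filter method that selects $u$ from $\varepsilon$ and the entire sequence $(\eta_k)_{k\ge0}$. In particular, no such method is order-optimal for both $\mu$ and $\mu'$.*

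*Proof.* By [7, Lemma 4.3], $\eta_k$ is a fixed linear combination of the numbers $\|d_j(KK^*)g^\varepsilon\|^2$, $j\le k$, where $d_j=(p_j-p_{j+1})/\lambda$. The polynomial $d_j$ is a multiple of $P_j^{(2\nu+1/2,-1/2)}(1-2\lambda)$ [7, Sect. 3], and hence of the $j$th residual polynomial of the $(\nu+\frac12)$-method. So the $\eta_k$ are functions of the residual norms of that method, and Theorem 6.3 applies with $\nu+\frac12$ in place of $\nu$. ∎
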